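# Worst-Case Limits of Provably Robust Connected Explanations for Node-Level GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified explainer for a graph neural network (GNN) returns $k$ edges and promises that $\lambda$ of them reappear after an attacker inserts or deletes up to $M$ other edges. XGNNCert gives such promises for graph classification, one input at a time, and leaves node classification open. There a natural explanation is connected to the target node, so a single inserted edge can bring in an entire competing subgraph.

We determine how much can be promised on all graphs at once when explanations must be connected to the target. For $1\le M\le k$, the best guaranteed overlap lies between $\lfloor k/2^M\rfloor$ and $\lfloor k/2^M\rfloor+M-1$, whereas $k-M$ is attainable without connectivity. The positive side rests on a deterministic polynomial-time graph search in which inserting an edge at most doubles the position of every edge already reachable. If explanations must stay within $L$ hops and recover a ground truth given by a fixed ranking of paths, then, for fixed $L\ge2$ and $M$, the best fraction that can be guaranteed for every ranking tends to $1/\binom{L+M-1}{M}$ as $k\to\infty$. Finally, for $\lambda\ge2$ we give a family of graphs on almost all of which the vote-gap test of XGNNCert cannot certify a connected explanation against even one edge.

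## 1 Introduction

An explainable GNN (XGNN) accompanies a prediction with a small set of edges that is meant to account for it (Ying et al., 2019; Yuan et al., 2021). A few edits to the graph can replace most of these edges while the prediction stays the same (Li et al., 2024).

XGNNCert (Li et al., 2025) answers this attack with a certificate. It builds many subgraphs such that one edit affects only one of them, lets each subgraph vote for edges, and turns a gap between vote counts into a guaranteed overlap. The method is designed for graph classification. Appendix D of that paper asks how division and voting could be adapted to explain the prediction at one target node.

Node-level explanations have a constraint that a top-$k$ vote ignores. When a message-passing network is run on an explanation, edges that are not connected to the target send it no message. We therefore require explanations to be *rooted*, that is, connected and containing the target. This changes the problem. Without the constraint, the top $k$ edges under any fixed ranking keep $k-M$ edges on every graph. With it, one insertion can make arbitrarily many old edges eligible, and in a graph with cycles it can also change the routes to the edges already chosen. Breadth-first and depth-first search can each lose nearly their whole output to one insertion.

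In this work we find the limits of the node-level problem. We study guarantees that hold on *every* input graph, under the threat model of XGNNCert, in which explanation edges are not deleted. Our lower bounds apply to all explainers, whatever their architecture or running time. Our contributions are:

- We show that the best overlap of a connected explanation is $\lfloor k/2^M\rfloor$ up to an additive $M-1$, and exactly $\lfloor k/2\rfloor$ for $M=1$. For $k\ge4$ and $\lambda\ge2\log_2k$, the optimal certified perturbation size is therefore $\lfloor\log_2(k/\lambda)\rfloor$ or one more. For smaller $\lambda$ we determine it up to a constant factor.
- We construct a search order, on arbitrary graphs, in which one insertion at most doubles each position. This is the main technical result, and the factor 2 is optimal.
- For ground truths defined by fixed rankings of paths with at most $L$ edges, we show that the optimal certified explanation accuracy is asymptotically $1/\binom{L+M-1}{M}$.
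- We show that changing the graph division cannot give such guarantees through the vote-gap test, for any $\lambda\ge2$.

## 2 Background and Problem Formulation

**Rooted explanations:** Fix a set of $n$ indexed nodes, their features, and a target node $v$. We identify a graph $G$ with its set of undirected edges. The $N=\binom n2$ node pairs carry distinct numbers $\iota(e)\in\{1,\dots,N\}$ that do not depend on $G$.

A *rooted path* is a simple path that starts at $v$. Let $L$ be a positive integer or $\infty$. An edge set is *$L$-rooted* if it is a union of rooted paths with at most $L$ edges each. Thus a nonempty set is $\infty$-rooted, or just *rooted*, exactly when it is connected and contains $v$. We write $R_L(G)$ for the largest $L$-rooted subset of $G$. It consists of the edges that can carry a message to $v$ in $L$ layers.

An *$L$-rooted explainer of size $k$* maps each $G$ to an $L$-rooted set $g(G)\subseteq G$ with $\min(k,|R_L(G)|)$ edges. A smaller $L$-rooted subset of $G$ can always be *padded* to this size: take a rooted path of $G$ with at most $L$ edges that is not yet included, add its first missing edge, and repeat.

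**Adversarial attack:** An *$M$-attack* on $G$ produces $\hat G=(G\setminus D)\cup I$, where $D\subseteq G\setminus g(G)$, $I\cap G=\emptyset$ and $|D|+|I|\le M$. Li et al. (2025) also require the predicted label to be unchanged. We treat the label as fixed and study the explanation. Our lower bounds hold all the more with the label requirement. Our constructions can be paired with a certified node classifier (Li & Wang, 2025) by taking the smaller of the two certified sizes.

**Ground truth:** A *path ranking* is a linear order on the rooted paths with at most $L$ edges in the complete graph. It may depend on the model, the features and the label, but not on $G$. For example, one can score each path by running the model on that path alone.

Given a ranking, go through those ranked paths that lie in $G$, best first. List the edges of each from $v$ outward, skipping edges already listed. Let $\Gamma_t(G)$ be the first $t$ listed edges, or all of them if there are fewer. This set is $L$-rooted. The ground-truth explanation is $\Gamma_k(G)$.

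**Problem formulation:** We ask for guarantees that need no margin on the input.

**Definition 1 (Guarantees on all graphs).** Let $g$ be an $L$-rooted explainer of size $k$. Consider all node sets, all $G$ with $|R_L(G)|\ge k$, and all $M$-attacks $\hat G$ on $G$.

1. The explainer is *$(M,\lambda)$-robust* if always $|g(\hat G)\cap g(G)|\ge\lambda$.
2. It is *$(M,\lambda)$-accurate* for a path ranking if always $|g(\hat G)\cap\Gamma_k(G)|\ge\lambda$.

Let $\Lambda_L(k,M)$ be the largest $\lambda$, and $M_L^*(k,\lambda)$ the largest $M$, for which an $(M,\lambda)$-robust explainer exists. Let $A_L(k,M)$ be the largest $\lambda$ such that every path ranking has an $(M,\lambda)$-accurate explainer.

*Remark:* The first condition is the overlap condition in Definition 1 of Li et al. (2025). In the second, $\lambda/k$ corresponds to their certified explanation accuracy.

## 3 Optimal Certification of Rooted Explanations

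We first give limits that no explainer can pass. We then build two explainers, one for each part of Definition 1, and combine the results.

### 3.1 Limits on Every Explainer

The idea is to make one attacked graph arise from many clean graphs whose explanations are almost disjoint.

**Theorem 1 (Limit on overlap).** *Let $1\le q\le k$, $d\ge2$ and $L\ge q+1$. There are a tree $S$ and $d^q$ forests $G_\alpha$ with $|R_L(G_\alpha)|=k$, each of which becomes $S$ after $q(d-1)$ insertions, such that every $L$-rooted explainer of size $k$ satisfies*
$$\frac1{d^q}\sum_\alpha|g(S)\cap g(G_\alpha)|\le q-1+\frac{k}{d^q}.$$

**Theorem 2 (Limit on accuracy).** *Let $2\le L\le k$, $M\ge1$ and $B=\binom{L+M-1}{M}$. There are a path ranking, a tree $S$ and $B$ forests $G_\alpha$ with $|R_L(G_\alpha)|\ge k$, each of which becomes $S$ after at most $M$ insertions, such that every set $Y$ of $k$ edges satisfies*
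$$\frac1B\sum_\alpha|Y\cap\Gamma_k(G_\alpha)|\le L-1+\frac kB.$$

*Proof.* See Appendix A.1 for both theorems. ∎

These attacks do not depend on the explainer. The bounds therefore also hold in expectation for randomized explainers, so a secret hash key does not help.

Vote gaps face a stronger limit. Suppose every pair $e$ receives an integer vote $n_e(G)$. Rank pairs by decreasing vote, with ties going to the smaller number, and let the explanation be the top $k$ edges of $G$. Let $l$ be its $\lambda$-th edge. Let $h$ be the $(k-\lambda+1)$-th pair in a set of competitors that includes all other edges of $G$. We say that $G$ has a *positive vote-gap certificate* if
$$n_l(G)-n_h(G)+\mathbb I(\iota(l)<\iota(h))>2 \tag{1}$$
and every single edit of $G$ changes each vote by at most one.

Both conditions hold whenever Theorem 2 of Li et al. (2025) certifies at least one edge. The first follows from its gap test. The second holds because one edit alters one subgraph and leaves the voted label unchanged.

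**Theorem 3 (Limit on vote gaps).** *Let $2\le\lambda\le k$ and $r\ge2$. There are $r$ forests $G_\alpha$ on one node set, with $|R_2(G_\alpha)|=k$, such that for every vote function, fewer than $2k$ of them have both a rooted explanation and a positive vote-gap certificate.*

*Proof.* See Appendix A.2. ∎

### 3.2 Congestion-Based Explanation

With $d=2$ and $q=M$, Theorem 1 leaves room for an overlap of about $k/2^M$. On a tree, the natural way to aim for this is to share the budget equally among the children of each node. In a graph with cycles the branches overlap, and one new edge can draw on many of them at once. We replace equal sharing by a flow that minimizes congestion lexicographically.

**Building the network:** The network $\mathcal N(G)$ contains the nodes of $G$ and a sink $z$. Each edge $e=\{u,w\}$ of $G$ contributes a *gadget* with three new nodes $e^-,e^\circ,e^+$ and seven arcs:

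- the *entry* arcs $u\to e^-$ and $w\to e^-$;
- the *gate* $e^-\to e^\circ$;
- the *claim* arc $e^\circ\to z$;
- the *pass* arc $e^\circ\to e^+$;
- the *exit* arcs $e^+\to u$ and $e^+\to w$.

Claim arcs have capacity 1, and all other arcs have unlimited capacity. A *$t$-flow* is a feasible integral flow of value $t$ from $v$ to $z$. Informally, $t$ tokens leave the target and settle on distinct edges. A $t$-flow exists whenever $0\le t\le|R_\infty(G)|$.

**Choosing the flow:** For a flow $x$, write $x_e$ for its value on the gate of $e$. Define
$$\ell(j,e)=jN+\iota(e),\qquad \operatorname{cost}(x)=\sum_{e\in G}\ \sum_{j=1}^{x_e}2^{\ell(j,e)}. \tag{2}$$
The levels $\ell(j,e)$ are distinct, and they are ordered first by $j$ and then by $\iota(e)$. Call a $t$-flow *optimal* if it has minimum cost. Binary expansions are unique, so all optimal $t$-flows have the same gate values. For an optimal $t$-flow $x$, set
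$$X_t(G)=\{e\in G:x_e\ge1\}.$$
For $t>|R_\infty(G)|$, set $X_t(G)=R_\infty(G)$. The *congestion explainer* is $g(G)=X_k(G)$.

**Theorem 4 (One insertion at most doubles each position).** *For every graph $G$ and integer $t\ge0$:*

1. *$X_t(G)$ is rooted and has $\min(t,|R_\infty(G)|)$ edges.*
2. *If $D\cap X_t(G)=\emptyset$, then $X_t(G\setminus D)=X_t(G)$.*
3. *$X_t(G)\subseteq X_{t+1}(G)$.*
4. *$X_t(G)\subseteq X_{2t}(G\cup\{e\})$ for every pair $e\notin G$.*

*Consequently, the congestion explainer is $(M,\lfloor k/2^M\rfloor)$-robust for all $M$ simultaneously.*

*Proof.* See Appendix A.3. ∎

*Remark:* By parts 1 and 3, the sets $X_t(G)$ are the prefixes of a search order. A model can steer this order in two ways. It can choose the numbering $\iota$. It can also choose a fixed set $K$ of relevant pairs, for instance by scoring the complete graph once, and the search is then run on $G\cap K$. The overlap guarantee holds whenever $|R_\infty(G\cap K)|\ge k$. If this component is a motif with exactly $k$ edges, the clean explanation is that motif.

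### 3.3 Path-Based Explanation

We now fix a finite $L\ge2$, a path ranking, $M\ge1$ and $\lambda\ge1$. Let $B=\binom{L+M-1}{M}$. The explainer does not know which edges were inserted, so it aims to include $\Gamma_\lambda(G\setminus F)$ for every set $F$ of at most $M$ edges. We use the linear-algebra method of Lovász (1977) and Frankl (1982), in the greedy form used for representative families (Fomin et al., 2016).

**Encoding disjointness:** Let $\mu(s)=(1,s,\dots,s^{L+M-2})^\top$, and represent a pair $e$ by the column $\mu(\iota(e))$. Extend a set $U$ of at most $L-1$ pairs to $L-1$ columns with $\mu(-1),\mu(-2),\dots$. Extend a set $F$ of at most $M$ pairs to $M$ columns with $\mu(N+1),\mu(N+2),\dots$.

The two blocks form a square Vandermonde matrix, which is nonsingular exactly when $U\cap F=\emptyset$. Laplace expansion along the first block gives vectors $\phi(U),\psi(F)\in\mathbb Q^B$ of signed maximal minors with
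$$\langle\phi(U),\psi(F)\rangle\ne0\iff U\cap F=\emptyset. \tag{3}$$

**Selecting edges:** A *witness* is a pair $(P,f)$, where $P$ is a ranked path in the input graph $G$ and $f\in P$. Order witnesses by the rank of $P$, then by the position of $f$ along $P$. The *path explainer* works as follows.

1. Create $\lambda+M$ empty bins and set $Z=\emptyset$.
2. Scan the witnesses $(P,f)$ in order. If $f\notin Z$ and $\phi(P\setminus\{f\})$ is outside the span of the vectors in some bin, store the witness and its vector in the first such bin, and add $f$ to $Z$.
3. Let $P^*$ be the path from which the $\lambda$-th edge of the ground-truth list is taken. If the list is shorter, let $P^*=\emptyset$.
4. Pad $R_L(Z)\cup P^*$ to $\min(k,|R_L(G)|)$ edges and return it.

**Theorem 5 (Recovering the ground truth).** *If $k\ge(\lambda+M)B+L-1$, the path explainer is an $L$-rooted explainer of size $k$. For every $G$ with $|R_L(G)|\ge\lambda$ and every $M$-attack $\hat G$ on $G$,*
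$$\Gamma_\lambda(G)\subseteq g(G)\cap g(\hat G).$$

*Proof.* See Appendix A.4. ∎

### 3.4 Optimal Certified Robustness Guarantee

**Theorem 6 (Optimal guarantees).**

1. *For $1\le M\le k$,*
$$\lfloor k/2^M\rfloor\le\Lambda_\infty(k,M)\le\lfloor k/2^M\rfloor+M-1.$$
2. *Let $k\ge4$. If $2\log_2k\le\lambda\le k$, then*
$$\lfloor\log_2(k/\lambda)\rfloor\le M^*_\infty(k,\lambda)\le\lfloor\log_2(k/\lambda)\rfloor+1.$$
*If $1\le\lambda\le2\log_2k$, then $M^*_\infty(k,\lambda)+1=\Theta(\lambda k^{1/\lambda})$, with absolute constants.*
3. *For $2\le L\le k$, $M\ge1$ and $B=\binom{L+M-1}{M}$,*
$$\lfloor k/B\rfloor-M-1\le A_L(k,M)\le\lfloor k/B\rfloor+L-1,$$
$$\lfloor k/B\rfloor-M-1\le\Lambda_L(k,M)\le\frac{k}{(1+\lfloor M/(L-1)\rfloor)^{L-1}}+L-2.$$

*Proof.* See Appendix A.5. ∎

*Remark:* Three further points follow from these results and their proofs.

- To keep a fixed fraction of a connected explanation on all graphs, the attack budget must be bounded by a constant, however large $k$ is. Without connectivity it can be linear in $k$.
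- Accuracy can cost much more than stability. One insertion is compatible with keeping $\lfloor k/2\rfloor$ edges. Yet Theorem 2 with $L=\lceil\sqrt k\rceil$ gives a ground truth of which one insertion can leave fewer than $2\sqrt k$ edges.
- The lower bounds use only insertions, and both constructions tolerate any number of deletions outside the explanation.

## 4 Evaluation

This section evaluates the proved bounds. We report no experiments.

**Guaranteed edges:** Table 1 shows Theorem 6 for $k=256$.

| Guarantee on all graphs | $M=1$ | $M=2$ | $M=4$ | $M=6$ |
|---|---|---|---|---|
| Fixed edge ranking, no connectivity | 255 | 254 | 252 | 250 |
| Optimal connected overlap $\Lambda_\infty$ | 128 | 64–65 | 16–19 | 4–9 |
| Optimal two-hop recovery $A_2$ | 126–129 | 82–86 | 46–52 | 29–37 |
| Optimal three-hop recovery $A_3$ | 83–87 | 39–44 | 12–19 | 2–11 |

*Table 1: Number of edges, out of 256, that can be guaranteed.*

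**Small explanations:** Li et al. (2025) report an average certified size of 6.2 at $\lambda=2$ for a house motif in graph classification. For $2\le k\le8$ and $L\ge3$, Theorem 1 with $q=2$ and $d=3$ gives $M_L^*(k,2)\le3$. A node-level certificate as large as theirs must therefore rely on properties of the data.

**Complexity analysis:** For the congestion explainer, replace each gate by $k$ parallel unit arcs with the costs in (2). At most $k$ shortest-path augmentations then give an optimal flow. All numbers have $O(kN)$ bits, so the time is polynomial in $n$ and $k$. The path explainer performs Gaussian elimination in dimension $B\le k$. Given the ranking, its time is polynomial in $n$, $k$ and the number of rooted paths of $G$ with at most $L$ edges.

## 5 Related Work

**Robust GNN explanations:** The closest work is XGNNCert (Li et al., 2025), from which we take the threat model and the overlap criterion. It builds on voting certificates for classifiers (Xia et al., 2024; Li & Wang, 2025). Bajaj et al. (2021) and Wang et al. (2023) give empirical defenses. For node classification, Qiu et al. (2024) compute subgraphs that remain factual and counterfactual under edge flips, and prove computational hardness results. Their property concerns the validity of one subgraph, whereas ours concerns what a size-$k$ explainer returns when it sees only the attacked graph. Levine et al. (2019) certify top-$k$ overlap for image saliency. Xu et al. (2026) study a different obstruction to top-$k$ explanations, caused by automorphisms. Our path rankings are motivated by walk-based explanations (Schnake et al., 2021).

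**Fault tolerance and sensitivity:** Baswana et al. (2018) preserve reachability from a source under $M$ failures with $2^Mn$ edges and show that this order is optimal. The device in Theorem 1, isolating one leaf of a complete tree by removing sibling edges, comes from lower bounds in that literature. Their subgraph is built for one host graph and spans it. Our explainer must choose only $k$ edges, and must do so consistently across all graphs. Varma & Yoshida (2021) study how the outputs of graph algorithms change under random edge deletions.

**Lexicographic flows:** Lexicographically optimal flows go back to Megiddo (1974), and Frank & Murota (2020) develop the integral theory. Fountoulakis et al. (2020) grow local clusters by routing mass from a seed to capacitated sinks with minimum $p$-norm. Our flow can be viewed as an integral, lexicographic version of that diffusion. The exchange argument in Lemma 2 is standard for minimum-cost flows. To our knowledge, the doubling property in Theorem 4 is new.

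**Set pairs and representative families:** The binomial coefficient in Theorems 2 and 5 is that of the set-pairs inequality of Bollobás (1965), in the skew form of Frankl (1982). Theorem 5 applies this known method with several bins. Theorem 2 realizes an extremal skew system by paths and cuts in a tree.

## 6 Conclusion

We have given worst-case limits for extending certified GNN explanations to connected, node-level explanations. Up to additive terms that do not depend on $k$, the optimal overlap is $k/2^M$, and the optimal recovery of a path-ranked ground truth is $k/\binom{L+M-1}{M}$. Deterministic explainers attain both, and vote-gap certificates cannot.

Particular datasets may allow larger certificates than these all-graph guarantees. Like XGNNCert, our constructions depend on fixed node indexes. Open questions include the exact asymptotic value of $\Lambda_L(k,M)/k$ for finite $L\ge3$, and accuracy guarantees for rankings that depend on the edge set.

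## A Proofs

### A.1 Proofs of Theorems 1 and 2

**Theorem 1.** Take the complete $d$-ary tree of depth $q$ with root $v$. Attach $k-q$ pendant edges to each node $\alpha$ at depth $q$, and call the result $S$. To obtain $G_\alpha$, visit the $q$ proper ancestors of $\alpha$ and remove at each one the $d-1$ child edges that do not lead to $\alpha$.

The component of $v$ in $G_\alpha$ consists of the path to $\alpha$ and the pendant edges at $\alpha$. It has exactly $k$ edges and is $(q+1)$-rooted, so it equals $g(G_\alpha)$.

Let $E_\alpha$ consist of the last edge of this path and the pendant edges at $\alpha$. Then
$$|g(S)\cap g(G_\alpha)|\le q-1+|g(S)\cap E_\alpha|.$$
The sets $E_\alpha$ are disjoint, so the last terms sum to at most $k$. Averaging over $\alpha$ proves the bound. ∎

**Theorem 2.** Consider all sequences of nonnegative integers with length at most $L-1$ and sum at most $M$. Make them the nodes of a tree. The empty sequence is $v$, and the parent of a sequence is obtained by dropping its last entry. There are $B$ sequences of length $L-1$, which we call *hubs*. Attach $k$ leaves to each hub to obtain $S$.

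Give the nodes distinct scalar features. Let all leaves have larger features than all other nodes, and let leaves of lexicographically earlier hubs have larger features than leaves of later hubs. Rank paths by decreasing feature of their last node, breaking ties in a fixed way. This is a natural ranking for a max-aggregation network.

For a hub $\alpha=(\alpha_1,\dots,\alpha_{L-1})$, obtain $G_\alpha$ from $S$ by removing the edge from $(\alpha_1,\dots,\alpha_{j-1})$ to $(\alpha_1,\dots,\alpha_{j-1},i)$ for every $j$ and every $0\le i<\alpha_j$. This removes $\sum_j\alpha_j\le M$ edges. It disconnects every earlier hub from $v$ and keeps the path to $\alpha$.

Hence $|R_L(G_\alpha)|\ge k$, and $\Gamma_k(G_\alpha)$ consists of the $L-1$ edges of that path and $k-L+1$ leaf edges at $\alpha$. Different hubs have disjoint sets of leaf edges, so averaging gives the bound as before. ∎

### A.2 Proof of Theorem 3

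Let $G_0$ consist of $r$ disjoint stars with $k-1$ edges each, with $v$ isolated. For $1\le\alpha\le r$, let $G_\alpha$ be $G_0$ with an edge from $v$ to the center of star $\alpha$.

Suppose $G_\alpha$ has a rooted explanation and a positive vote-gap certificate. The explanation must be the whole component of $v$. Since $\lambda\ge2$, its top $\lambda$ edges include an edge $e_\alpha$ of star $\alpha$.

Let $e$ be an edge of $G_0$ that is ranked no higher than $h$ by the votes on $G_\alpha$. By (1), these votes satisfy
$$n_{e_\alpha}\ge n_l\ge n_h+2\ge n_e+2.$$
If equality holds throughout, then $\iota(e_\alpha)\le\iota(l)<\iota(h)\le\iota(e)$. Passing from $G_\alpha$ to $G_0$ changes each vote by at most one. So $e_\alpha$ still outranks $e$ under the votes on $G_0$.

At most $2k-\lambda$ edges of $G_\alpha$ outrank $h$: the $k$ explanation edges and $k-\lambda$ competitors. These include $e_\alpha$. Hence $e_\alpha$ is among the top $2k-\lambda$ edges of $G_0$ under the votes on $G_0$. The edges $e_\alpha$ are distinct, so at most $2k-\lambda$ indexes $\alpha$ qualify. ∎

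### A.3 Proof of Theorem 4

For a flow $x$, let $s_e$ and $y_e$ be its values on the claim and pass arcs of $e$. Then $x_e=s_e+y_e$, and $x_e=0$ forces the whole gadget to carry no flow. For a flow $x'$ we use $s'_e$ and $y'_e$. We name each gate by its edge.

**Lemma 1.** *In an optimal flow, $x_e\ge1$ implies $s_e=1$. Parts 1 and 2 of Theorem 4 hold.*

*Proof.* Every directed cycle contains a gate, so an optimal $t$-flow has no directed cycle in its support. It is therefore a sum of $t$ directed paths from $v$ to $z$.

Suppose $x_e\ge1$ and $s_e=0$. Take one of these paths through the gate of $e$ and end it with the claim arc of $e$ instead. The discarded tail contains another gate, so the cost falls, a contradiction.

For $t\le|R_\infty(G)|$ it follows that $|X_t(G)|=t$. Along each path, consecutive gadgets belong to edges that share a node, and the first edge contains $v$. So $X_t(G)$ is rooted. If $D$ avoids $X_t(G)$, the optimal flow lies in the subnetwork $\mathcal N(G\setminus D)$ and is optimal there too. For $t>|R_\infty(G)|$ both parts are immediate. ∎

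From now on, paths and cycles are simple and have a direction of travel, but may use arcs *forward* or *backward*. To *push* along one is to add 1 on its forward arcs and subtract 1 on its backward arcs. It is *residual* for a flow if pushing keeps every arc value between 0 and its capacity. It *conforms* to an integer vector $\delta$ on the arcs if $\delta>0$ on its forward arcs and $\delta<0$ on its backward arcs.

We use flow decomposition in the following form. Suppose $\delta$ is conserved at all nodes except possibly $v$ and $z$, and has net outflow $r\ge0$ at $z$. Then $\delta$ is a sum of $r$ conforming paths from $z$ to $v$ and some conforming cycles, with repetitions allowed. The number of these that use a given arc is the absolute value of $\delta$ on that arc. This is ordinary flow decomposition after reversing the arcs on which $\delta$ is negative.

**Lemma 2.** *Let $x$ be optimal, and let $W$ be a residual cycle or a residual path ending at $z$. For every backward gate $a$ of $W$, there is a forward gate $c$ of $W$ with $\ell(x_c+1,c)>\ell(x_a,a)$.*

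*Proof.* Suppose not, and push along $W$. The cost loses the term $2^{\ell(x_a,a)}$ and gains only distinct smaller powers of two, so it falls. For a cycle, this contradicts optimality.

For a path, the push creates one extra unit of net outflow at its first node $p$. Only $z$ has negative net outflow, so there is a directed path from $p$ to $z$ whose arcs all carry positive flow. Subtracting one unit along it gives a feasible flow of the original value and does not raise the cost. This again contradicts optimality. ∎

**Lemma 3.** *Let $G\subseteq G'$, and let $x$ and $x'$ be optimal flows of any values in $\mathcal N(G)$ and $\mathcal N(G')$. Let $C$ be a cycle in $\mathcal N(G)$ with a forward gate. Suppose $C$ is residual for $x'$ and its reverse is residual for $x$. Then $C$ has a backward gate $a$ and a forward gate $c$ such that*
$$\ell(x_a+1,a)>\ell(x_b,b)\quad\text{for every forward gate }b\text{ of }C, \tag{4}$$
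$$\ell(x'_c+1,c)>\ell(x'_a,a). \tag{5}$$

*Proof.* Take the forward gate $b$ of $C$ that maximizes $\ell(x_b,b)$. It is backward on the reversed cycle, so Lemma 2 for $x$ gives $a$. Lemma 2 for $x'$, $C$ and $a$ then gives $c$. ∎

We now prove parts 3 and 4. Let $G'$ be $G$ or $G\cup\{e\}$. Let $x$ be an optimal $t$-flow for $G$ and $x'$ an optimal $t'$-flow for $G'$, where $t'\ge t$. Extend $x$ by zero to $\mathcal N(G')$. Suppose there is an edge
$$f\in X_t(G)\setminus X_{t'}(G').$$

**Step 1: a cycle through $f$ must use the new edge.** Decompose $x-x'$. This vector equals 1 on the claim arc of $f$, so some member $C_1$ of the decomposition enters $z$ by that arc. A simple path starting at $z$ never enters $z$, so $C_1$ is a cycle. Since $x'$ vanishes on the gadget of $f$, no arc of that gadget is used backward. Thus $C_1$ reaches $f^\circ$ by the gate of $f$, used forward.

Because $C_1$ conforms to $x-x'$, it is residual for $x'$ and its reverse is residual for $x$. If $C_1$ lay in $\mathcal N(G)$, Lemma 3 and conformity would give
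$$\ell(x'_a,a)\ge\ell(x_a+1,a)>\ell(x_c,c)\ge\ell(x'_c+1,c)>\ell(x'_a,a),$$
which is impossible.

Taking $G'=G$ and $t'=t+1$ proves part 3 for $t<|R_\infty(G)|$. For larger $t$, both sets in part 3 equal $R_\infty(G)$.

For part 4, we may assume $t\le|R_\infty(G)|$, since part 3 then extends the result to larger $t$. We may also assume $2t\le|R_\infty(G\cup\{e\})|$, since otherwise the right-hand set is the whole component. So take $G'=G\cup\{e\}$ and $t'=2t$. We have shown that $C_1$ meets the gadget of $e$.

The flow $x$ vanishes on this gadget. A cycle conforming to $x-x'$ or to $2x-x'$ can therefore use its arcs only backward. Each visit reaches $e^\circ$, crosses the gate backward, and leaves by an entry arc. A simple cycle makes at most one such visit.

**Step 2: a heavily loaded gate.** Let $W$ be the part of $C_1$ from $e^\circ$ to $z$. It is residual for $x'$ and starts with the backward gate $e$. By Lemma 2 it has a forward gate. Let $b$ be its forward gate with the largest $\ell(x'_b+1,b)$. By Lemma 2,
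$$\ell(x'_b+1,b)>\ell(x'_a,a)\quad\text{for every backward gate }a\text{ of }W. \tag{6}$$
Taking $a=e$ gives $x'_b+1\ge x'_e$. Conformity gives $x_b\ge x'_b+1$. Hence
$$2x_b-x'_b\ge x'_b+2>x'_e. \tag{7}$$

The vector $2x-x'$ is a circulation. Decompose it into conforming cycles. Exactly $2x_b-x'_b$ of them use the gate $b$, all forward. Exactly $x'_e$ of them meet the gadget of $e$. By (7), one of them, $C_2$, uses $b$ forward and lies in $\mathcal N(G)$.

**Step 3: splicing the two cycles.** Let $W_b$ be the part of $W$ from $b^\circ$ to $z$. Starting at $b^-$, follow $C_2$ against its direction until a node $p$ of $W_b$ is first reached. This happens at $b^\circ$ at the latest. Let $P$ be the part of $W$ from $b^-$ to $p$, and let $Q$ be the part of $C_2$ from $p$ to $b^-$.

Then $P$ followed by $Q$ is a simple cycle $C_3$ with forward gate $b$. It lies in $\mathcal N(G)$, because $C_2$ does and $W$ leaves the gadget of $e$ for good before it reaches $b^-$. Since $z\in W_b$, the node $z$ can occur on $Q$ only as its first node. So $Q$ uses no claim arc forward.

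We check that $C_3$ is residual for $x'$ and that its reverse is residual for $x$.

- On $P$, both facts follow from conformity to $x-x'$.
- On a backward arc of $Q$, we have $x'>2x\ge x$. So $x'$ can decrease and $x$ can increase.
- On a forward arc of $Q$, we have $2x>x'\ge0$, so $x$ can decrease. The arc is not a claim arc, so $x'$ can increase.

Next, every forward gate $c$ of $C_3$ satisfies
$$x'_c+1\le2x_c-1. \tag{8}$$
On $P$, this follows from $1\le x'_c+1\le x_c$. On $Q$, the gate is followed by another arc of $Q$, because $Q$ ends at $b^-$. That arc is not the claim arc, so it is the pass arc of $c$, used forward. Thus $y'_c\le2y_c-1$. Lemma 1 gives $y_c=x_c-1$. Therefore $x'_c\le y'_c+1\le2x_c-2$, which is (8).

**Step 4: the contradiction.** Apply Lemma 3 to $C_3$ to obtain gates $a$ and $c$.

If $a$ lies on $P$, conformity to $x-x'$ and (4) give
$$\ell(x'_a,a)\ge\ell(x_a+1,a)>\ell(x_b,b)\ge\ell(x'_b+1,b).$$
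This contradicts (6).

If $a$ lies on $Q$, then $x'_a\ge2x_a+1$. By (4), $\ell(x_a+1,a)>\ell(x_c,c)$. Levels are ordered lexicographically, so applying the strictly increasing map $j\mapsto2j-1$ to both first arguments preserves this inequality. With (8), we get
$$\ell(x'_a,a)\ge\ell(2x_a+1,a)>\ell(2x_c-1,c)\ge\ell(x'_c+1,c).$$
This contradicts (5). So no such $f$ exists, and part 4 holds.

**The certificate.** Let $|R_\infty(G)|\ge k$ and $t=\lfloor k/2^M\rfloor$, and let $\hat G=(G\setminus D)\cup I$ be an $M$-attack. By part 3, $X_t(G)\subseteq g(G)$, so $D$ avoids $X_t(G)$. Applying part 2, then part 4 once for each inserted edge, and then part 3 gives
$$X_t(G)=X_t(G\setminus D)\subseteq X_{2^{|I|}t}(\hat G)\subseteq X_k(\hat G)=g(\hat G).$$
The two explanations therefore share the $t$ edges of $X_t(G)$. ∎

### A.4 Proof of Theorem 5

Write $Z(H)$ for the set $Z$ computed on input $H$. The vectors in each bin are linearly independent, and each edge of $Z(H)$ is stored with exactly one witness. Hence $|Z(H)|\le(\lambda+M)B$.

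We first show that for every graph $H$,
$$\Gamma_\lambda(H\setminus F)\subseteq R_L(Z(H))\qquad\text{whenever }|F|\le M. \tag{9}$$
The left side is $L$-rooted, so it suffices to show that it lies in $Z(H)$.

Suppose $f\in\Gamma_\lambda(H\setminus F)$ but $f\notin Z(H)$. Let $(P,f)$ be the first witness for $f$ with $P\subseteq H\setminus F$. When it was scanned, $\phi(P\setminus\{f\})$ lay in the span of every bin. By (3), this vector is not orthogonal to $\psi(F)$. So every bin already held a vector that is not orthogonal to $\psi(F)$.

By (3) again, every bin held an earlier witness $(P',f')$ with $(P'\setminus\{f'\})\cap F=\emptyset$. These $\lambda+M$ edges $f'$ are distinct and differ from $f$. At least $\lambda$ of them lie outside $F$, and for those, $P'\subseteq H\setminus F$. Thus at least $\lambda$ edges precede $f$ in the ground-truth list of $H\setminus F$. This contradicts the choice of $f$ and proves (9).

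By (9) with $F=\emptyset$, a nonempty $P^*$ has an edge in $R_L(Z(H))$. So $R_L(Z(H))\cup P^*$ is an $L$-rooted subset of $H$ with at most $(\lambda+M)B+L-1\le k$ edges. The explainer is therefore well defined.

Now let $|R_L(G)|\ge\lambda$, and let $\hat G=(G\setminus D)\cup I$ be an $M$-attack. By (9), $\Gamma_\lambda(G)\subseteq g(G)$. Let $P^*$ be the path chosen on input $G$. Every ranked path of $G$ before $P^*$ lies in $\Gamma_\lambda(G)$, and $P^*\subseteq g(G)$. All these paths survive the deletion of $D$, so $\Gamma_\lambda(G\setminus D)=\Gamma_\lambda(G)$. Finally, (9) with $H=\hat G$ and $F=I$ gives $\Gamma_\lambda(G\setminus D)\subseteq g(\hat G)$. ∎

### A.5 Proof of Theorem 6

**Part 1.** The lower bound is Theorem 4. For the upper bound, use Theorem 1 with $d=2$ and $q=M$. Some overlap is at most the average, and overlaps are integers.

**Part 2.** For every $1\le\lambda\le k$, Theorem 4 gives
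$$M^*_\infty(k,\lambda)\ge\lfloor\log_2(k/\lambda)\rfloor. \tag{10}$$

Suppose $\lambda\ge2\log_2k$, so that $\lambda\ge4$. Put $M=\lfloor\log_2(k/\lambda)\rfloor+2$. Then $M\le\log_2k\le\lambda/2$ and $k/2^M<\lambda/2$. Part 1 gives $\Lambda_\infty(k,M)<\lambda$, which proves the upper bound.

Now suppose $\lambda\le2\log_2k$, which is at most $k$. Put $\rho=k^{1/\lambda}$. Theorem 1 with $q=\lambda$ and $d=\lfloor\rho\rfloor+1$ gives average overlap less than $\lambda$, since $d^q>k$. Hence $M^*_\infty(k,\lambda)+1\le\lambda\rho$.

For the matching lower bound there are two cases. If $\rho<12$, then $\lambda\rho=O(\log k)$, while (10) gives
$$M^*_\infty(k,\lambda)+1\ge\max\{1,\log_2(k/(2\log_2k))\}=\Omega(\log k).$$

If $\rho\ge12$, put $M=\lfloor\lambda\rho/6\rfloor-\lambda$. Then $M\ge1$ and $M+1\ge\lambda\rho/12$. Moreover,
$$(\lambda+M)\binom{\lambda+M-1}{M}+\lambda-1\le2\lambda\binom{\lambda+M}{\lambda}\le2\lambda\Big(\frac{3(\lambda+M)}{\lambda}\Big)^{\lambda}\le\frac{2\lambda k}{2^\lambda}\le k.$$
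For $\lambda\ge2$, apply Theorem 5 with $L=\lambda$ and any path ranking, and pad the output further inside $R_\infty(G)$. Padding only restricts the allowed deletions and enlarges overlaps. If $|R_\infty(G)|\ge k$, then $|R_\lambda(G)|\ge\lambda$, because any rooted set of $\lambda$ edges is $\lambda$-rooted. So the resulting explainer is $(M,\lambda)$-robust.

For $\lambda=1$, we have $M<k$. Take the $k$ lowest-numbered edges at $v$, or all edges at $v$ if there are fewer, and pad. The lowest-numbered edge at $v$ in $G$ stays in the output after any $M$-attack.

**Part 3.** Put $\lambda=\lfloor k/B\rfloor-M-1$. If $\lambda\le0$, the lower bounds are trivial. Otherwise $B\ge L$ gives $(\lambda+M)B+L-1\le k$, and Theorem 5 gives both lower bounds.

The upper bound on $A_L$ is Theorem 2 with $Y=g(S)$. The upper bound on $\Lambda_L$ is Theorem 1 with $q=L-1$ and $d=1+\lfloor M/(L-1)\rfloor$ when $d\ge2$, and is trivial when $d=1$. ∎
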